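# Bipartite Mixed Membership with Unknown Missing-Edge Mechanisms. Optimal node-wise estimation in overlapping bipartite weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing and Wang bounded the node-wise error of a spectral algorithm under their Bipartite Mixed Membership Distribution-Free (BiMMDF) model. They also proposed deleting edges according to a second network model. Their theorem does not cover uneven deletion, and their algorithm can fail under it. For a bounded number of communities, we extend the theorem to networks in which each edge is kept with its own unknown probability $p_{ij}\ge p$. The error is of order $\sqrt{\log n/(np)}$, which is optimal even for uniform deletion. The probabilities need no structure, and they need no upper bound when $np$ is at least a fixed power of $n$. For a large class of unknown location and scale families, the same algorithm replaces the variance by the Hellinger modulus of the edge distribution, again with a matching lower bound. For the Uniform example of Qing and Wang, the rate becomes $\log n/(np)$.

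## 1. Introduction

Users rate movies, customers buy items, and authors write papers. Such data form bipartite networks whose edges carry weights and whose nodes often belong to several communities. Most pairs have no recorded weight, and the recorded pairs are rarely a uniform sample.

For overlapping bipartite weighted networks, Qing and Wang [1] introduced the BiMMDF model. Their Theorem 1 bounds the $\ell_1$ error of the DiSP algorithm at every node by

$$O\Big(\frac{K^2\sqrt{\gamma\log n}}{\sigma_K(P)\sqrt{\rho n}}\Big),\tag{1}$$

where $\rho\gamma$ is the largest variance of a weight. The theorem assumes bounded noise, a well-conditioned $P$, a lower bound on the signal, and an expected adjacency matrix of rank $K$. Related spectral bounds appear in [2, 3, 4]. They too rely on a low-rank expectation, which uneven deletion of edges destroys.

For matrices with missing entries, sharp entrywise bounds are known under uniform sampling [5]. The extensions in [6, 7] either pay for the ratio between sampling probabilities or use knowledge of their structure. Unknown probabilities that are only bounded below form the semi-random model of Cheng and Ge [8]. In that model, Kelner, Li, Liu, Sidford and Tian [9] obtain an entrywise error proportional to the largest noise entry. This is the closest result to ours, but its bound does not decrease as more edges are observed. Entrywise statistical bounds under semi-random sampling are known for ranking [10].

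For unknown edge distributions, Xu, Jog and Loh [11] obtain optimal rates when communities do not overlap, and Montanari, Ruan and Yan [12] adapt to smooth noise in matrix denoising. The Hellinger modulus [13] is the benchmark in recent work on adaptive location estimation and regression [14, 15, 16]. In those problems the design is known, while here both sides of the network must be estimated.

This paper makes three contributions, all for bounded $K$.

- **a)** We prove (1), with $np$ in place of $n$ in the denominator, under an unknown and unstructured missing-edge mechanism. The weights need only finite variances, and the conditions on $\kappa(P)$ and on the signal are removed. To our knowledge, this is the first optimal node-wise membership bound under semi-random sampling.
- **b)** For location and scale families, we improve the bound to the Hellinger modulus of the unknown law, with no logarithmic loss. This covers all log-concave additive noise, as well as laws with arbitrarily fast polynomial rates.
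- **c)** We prove a matching lower bound for every $P$, and obtain a separation condition that is necessary and sufficient.

Several ingredients are borrowed. Spectral reweighting of the observed graph comes from [8], and recomputing the weights while reducing the error in stages is used in [9]. The factorization norm is used as in [17]. Regressing one row on the others is the synthetic-control idea, as in [18]. Shrinking an exceptional set by expansion is familiar from expander codes [19], and smoothed scores come from [20, 21]. The main new steps are Lemmas 1 and 2.

Section 2 states the model and Section 3 the algorithm. Section 4 gives the results and examples, Section 5 discusses missing edges, and Section 6 concludes. All proofs are in the appendix.

## 2. The Bipartite Mixed Membership Distribution-Free model

| Symbol | Description |
|---|---|
| $n=n_r+n_c$ | number of row and column nodes together |
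| $X'$, $X\circ Y$ | transpose, entrywise product |
| $\Vert X\Vert$, $\Vert X\Vert_{\max}$, $\Vert X\Vert_{2\to\infty}$ | spectral norm, largest absolute entry, largest row norm |
| $\sigma_K$, $\lambda_K$, $\kappa$ | $K$-th singular value, $K$-th eigenvalue, condition number |
| $e_i$, $\mathbf 1$ | standard basis vector, all-ones vector |
| $h$ | Hellinger distance, $h^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$ |

**Definition 1** ([1]). Let $K\ge2$. The rows of $\Pi_r\in\mathbb R^{n_r\times K}$ and $\Pi_c\in\mathbb R^{n_c\times K}$ are probability vectors, and every community has a pure node on each side. Let $\rho>0$, and let $P\in\mathbb R^{K\times K}$ have rank $K$ and $\|P\|_{\max}=1$. Under BiMMDF, the weights $A(i,j)$ are independent and

$$\mathbb E[A]=\Omega=\rho\,\Pi_rP\Pi_c'.$$

We put $\rho\gamma=\max_{i,j}\operatorname{Var}A(i,j)$. When the law of a weight is determined by its mean $\theta$, we denote it by $F_\theta$ and write $\mathcal F=(F_\theta)$.

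**Definition 2.** The mask $\mathcal A$ has independent Bernoulli$(p_{ij})$ entries and is independent of $A$. We observe $\mathcal A$ and $\mathcal A\circ A$. The numbers $p_{ij}$ are unknown and may depend on $\Pi_r$, $\Pi_c$ and $P$ in any way.

The node-wise error and the separation of the row communities are

$$\operatorname{err}(\hat\Pi_r)=\min_{\mathcal P}\max_i\|e_i'(\hat\Pi_r-\Pi_r\mathcal P)\|_1,\qquad \nu_r=\min_{\mathbf 1'z=0,\ \|z\|=1}\|\rho P'z\|,$$

where $\mathcal P$ ranges over permutation matrices. Define $\operatorname{err}(\hat\Pi_c)$ and $\nu_c$ likewise, with $P$ in place of $P'$. Both $\nu_r$ and $\nu_c$ are at least $\rho\sigma_K(P)$.

## 3. A reweighting algorithm for fitting the model

The algorithm receives $K$, bounds $p\le\min p_{ij}$, $\sigma^2\ge\rho\gamma$ and $R\ge\rho$, and the constants $\mu,D$ of Section 4. It also receives a type, "location" or "scale", which need not be correct. It uses a large constant $C_0=C_0(\mu)$ and a small constant $\delta=\delta(\mu,D)$, both fixed in the appendix. Put

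$$\epsilon=\sqrt{\frac{\log n}{np}}.$$

A *batch of rate $q$* contains each previously unused pair $(i,j)$, observed or not, independently with probability $q$. Let $S$ be the 0/1 matrix of the pairs that were unused just before the batch. Let $\mathcal W$ be the convex set of matrices $W$ that are supported on the observed pairs of the batch and satisfy

$$0\le W(i,j)\le\frac1{qp},\qquad \text{all row and column sums are at most }2n,\qquad \|W-S\|\le n(np)^{-1/5}.$$

Algorithm 1 halves the error $r$ of an estimate $\hat\Omega$. It uses corrections $Y(i,j)$, each a function of $A(i,j)$. Let $\bar Y$ be $Y$ with its entries truncated to $[-q\delta r/\epsilon^2,\,q\delta r/\epsilon^2]$.

**Algorithm 1: Halve$(\hat\Omega,r,q,Y)$.**

1. Draw a batch of rate $q$ and choose $W\in\mathcal W$. Let $G$ be a best rank-$K$ approximation of $\hat\Omega+W\circ\bar Y$.
2. Perform $6D+2$ rounds as follows, exchanging the roles of rows and columns in even rounds.
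   - Move each $G(i,j)$ to the nearest point within distance $C_0r$ of $\hat\Omega(i,j)$. Draw a new batch of rate $q$.
   - Choose $W\in\mathcal W$ and $t\ge0$ to minimize $t$ subject to
   $$G\operatorname{diag}(W(i,:))\,G'+tI\succeq\tfrac18GG'\quad\text{for all }i.\tag{2}$$
   - For each $i$, let $z_i$ minimize $\sum_jW(i,j)\big(\hat\Omega(i,j)+\bar Y(i,j)-(G'z)_j\big)^2$ over $\|z\|^2\le\mu/n$. Replace $G$ by the matrix with rows $z_i'G$.
3. Return $G$.

Each $W$ is chosen before the entries of $A$ in its batch are read. Constraint (2) makes the reweighted neighbours of every node informative. The spectral constraint prevents a few poorly estimated columns from affecting many rows.

To use the shape of the noise, we learn a score. Let $k$ be the probability density proportional to the convolution of $(\sin x/x)^4$ with the indicator of $[-1,1]$. Given residuals $X_1,\dots,X_N$, put

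$$\eta=\sqrt{\frac{\log n}N},\qquad \hat f(y)=\frac1N\sum_lk(y-X_l),\qquad \mathcal T=\Big\{|\hat f'|\ge\frac\eta\delta\sqrt{\hat f}\Big\},\qquad g=-\frac{\hat f'}{\hat f}1_{\mathcal T},$$

$$\hat J=\int g^2\hat f,\qquad \psi(x)=\frac1{\hat J}\int g(y)\big(k(y-x)-\hat f(y)\big)\,dy.\tag{3}$$

**Algorithm 2: ReSP (reweighted successive projection).**

1. Set $\hat\Omega=0$, $r=\sqrt KR$ and $r_1=\sigma\epsilon/\delta^2$. While $r>r_1$, put $q=\epsilon+(\sigma\epsilon/(\delta r))^2$, replace $\hat\Omega$ by Halve$(\hat\Omega,r,q,A-\hat\Omega)$, and halve $r$. Call the result $\hat\Omega_1$.
2. Repeat the following stage.
   - Put $s=r/\delta$ and $\hat\rho=\|\hat\Omega\|_{\max}$. Entrywise, the residuals are $X=(A-\hat\Omega)/s$ for the location type and $X=(\hat\rho/s)\log(A/\hat\Omega)$ for the scale type.
   - For $q=\epsilon,2\epsilon,4\epsilon,\dots$, compute (3) from the observed residuals of a new batch of rate $q$, until $q\hat J\ge\epsilon^2/\delta^4$.
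   - Put $Y=s\psi(X)$ for location and $Y=(s/\hat\rho)\,\hat\Omega\circ\psi(X)$ for scale. Replace $\hat\Omega$ by Halve$(\hat\Omega,r,q,Y)$ and halve $r$.
3. If no $a\in[\frac12,2]$ and $b\in\mathbb R$ satisfy $\|\hat\Omega-a\hat\Omega_1-b\mathbf 1\mathbf 1'\|_{\max}\le3r_1$, reset $\hat\Omega$ to $\hat\Omega_1$.
4. Let $\hat U$ consist of $\mathbf 1/\sqrt{n_r}$ and the top $K-1$ left singular vectors of $(I-\mathbf 1\mathbf 1'/n_r)\hat\Omega$. Let $\hat B$ consist of the $K$ rows of $\hat U$ selected by the successive projection algorithm (SPA). Normalize the rows of $\max(0,\hat U\hat B^{-1})$ to sum to one, giving $\hat\Pi_r$. Obtain $\hat\Pi_c$ in the same way from $\hat\Omega'$.

Steps 1 and 2 stop, keeping the last completed estimate, when the next batch would bring the sum of all rates above $\delta$ or when an operation is undefined. Undefined rows in Step 4 are set to $\mathbf 1'/K$.

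Every rate is at least $\epsilon$, so there are at most $\sqrt n$ batches. ReSP therefore consists of polynomially many singular value decompositions, convex programs of polynomial size and one-dimensional integrals, which we take to be computed exactly.

## 4. Main results for ReSP

**Assumption 1.** We have $\rho\gamma\le\sigma^2$ and $\rho\le R$. For an integer $D\ge0$ and all $i,j$,
$$p\le p_{ij}\le p\,(np)^D.$$

**Condition 1.** $\lambda_K(\Pi_r'\Pi_r)\ge n/\mu$ and $\lambda_K(\Pi_c'\Pi_c)\ge n/\mu$.

This is the balance condition of [1] for bounded $K$, and it implies $K\le\mu$. The next condition is needed only for the faster rate.

**Condition 2.** There are independent copies $\zeta_{ij}$ of a real random variable $\zeta$, whose law is unknown and may depend on $n$, with the following properties.

1. Either $A(i,j)=\Omega(i,j)+\zeta_{ij}$ (location), or $A(i,j)=\Omega(i,j)e^{\zeta_{ij}/\rho}$ and all entries of $P$ are at least $1/\mu$ (scale).
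2. The law of $\zeta$ is a mixture of at most $\log n$ unimodal laws.
3. Put $H(s)=\sup_{|t|\le s}h(\zeta,\zeta+t)$. For some $L\ge1$, $\beta>0$ and $s_*>0$, with $s_*\le\rho$ in the scale case,
$$H(s)\le L(s/s')^\beta H(s')\qquad\text{for }0<s\le s'\le s_*.\tag{4}$$

The Hellinger modulus is $\omega(x)=\sup\{s\ge0:H(s)\le x\}$.

**Theorem 1** (Error of ReSP). *Under BiMMDF, suppose that Assumption 1 and Condition 1 hold. There are constants $c,C>0$ such that, if $\epsilon\log(2+R/\sigma)\le c$, each of the following holds with probability at least $1-n^{-6}$.*

*(a) For arbitrary edge distributions and either choice of type,*
$$\operatorname{err}(\hat\Pi_r)\le\frac{C\sigma}{\nu_r}\sqrt{\frac{\log n}{np}},\qquad \operatorname{err}(\hat\Pi_c)\le\frac{C\sigma}{\nu_c}\sqrt{\frac{\log n}{np}}.$$

*(b) If Condition 2 holds for the chosen type and $\sigma\epsilon\le cs_*$, then*
$$\operatorname{err}(\hat\Pi_r)\le\frac C{\nu_r}\,\omega\Big(\sqrt{\frac{\log n}{np}}\Big),\qquad \operatorname{err}(\hat\Pi_c)\le\frac C{\nu_c}\,\omega\Big(\sqrt{\frac{\log n}{np}}\Big).$$

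*The constants depend only on $\mu,D$ in (a), and only on $\mu,D,L,\beta$ in (b).*

For $p=1$, $D=0$ and $\sigma^2=\rho\gamma$, part (a) gives (1) for bounded $K$. It needs no bound on the noise entries, on $\kappa(P)$ or on $\sigma_K(\Omega)$. For large $n$, the side condition then excludes only ratios $R/\sigma$ of size $\exp(c\sqrt{n/\log n})$ or more. In part (b) we always have $\omega(\epsilon)\le6\sigma\epsilon$ (Lemma 3), and the examples below show that $\omega(\epsilon)$ can be polynomially smaller.

**Theorem 2** (Lower bound). *Let $n_r=n_c\ge2K$, $\mu\ge8K$ and $p_{ij}=p$. Fix any $\rho P$ and any family $\mathcal F$. Let $t>0$ be such that $h(F_\theta,F_{\theta'})\le\epsilon/2$ whenever $|\theta-\theta'|\le t$ and $\theta,\theta'$ lie between the smallest and largest entries of $\rho P$. For every estimator, even one that knows $\mathcal F$, $\rho P$ and $\Pi_c$, there are memberships satisfying Condition 1 for which*
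$$\mathbb P\Big(\operatorname{err}(\hat\Pi_r)\ge\frac12\min\Big\{\frac1K,\frac t{\nu_r}\Big\}\Big)\ge1-e^{-\sqrt n/16}.$$
*Under the hypotheses of Theorem 1(b), one may take $t$ to be a constant multiple of $\omega(\epsilon)$.*

Thus, under those hypotheses, $\min\{1,\omega(\epsilon)/\nu_r\}$ is the minimax rate for each individual law and each $P$. Ignorance of both the law and the deletion mechanism costs only a constant factor.

**Corollary 1** (Separation condition). *Let $K=2$ and $n_r=n_c$, and let $\rho P$ have diagonal entries $\theta_{\rm in}$ and off-diagonal entries $\theta_{\rm out}$. Suppose that the hypotheses of Theorem 1(b) hold with fixed $\mu\ge16$, $D$, $L$ and $\beta$. The node-wise error can tend to zero in probability, uniformly over memberships and deletion mechanisms, if and only if*
$$|\theta_{\rm in}-\theta_{\rm out}|/\omega(\epsilon)\to\infty.$$

In the examples we take $\sigma^2\asymp\rho\gamma$.

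**Example 1** (Uniform distribution). Let $A(i,j)\sim\mathrm{Uniform}(0,2\Omega(i,j))$, as in Example 6 of [1], with the entries of $P$ at least $1/\mu$. This is a scale family, $\zeta$ is unimodal, and $H^2(s)=2(1-e^{-s/(2\rho)})$. So (4) holds with $s_*=\rho$ and $\beta=\frac12$, and $\omega(\epsilon)\asymp\rho\epsilon^2$. The error is
$$O\Big(\frac{\log n}{np\,\sigma_K(P)}\Big).$$
Even with no missing edges, (1) gives only $\sqrt{\log n/n}/\sigma_K(P)$.

**Example 2** (Log-concave noise). Let additive noise have a log-concave density $f$ with standard deviation $\sigma_0$. By Prékopa's theorem, $\phi(t)=-\log\int\sqrt{f(x)f(x-t)}\,dx$ is convex, and it is even with $\phi(0)=0$. Since $\max f\le1/\sigma_0$ [25, Lemma 5.5], we have $H^2(s)\le2s/\sigma_0$. Hence $\phi\le H^2=2(1-e^{-\phi})\le2\phi$ on $[0,\sigma_0/2]$. Condition 2 therefore holds for every such law, with $L=\sqrt2$, $\beta=\frac12$ and $s_*=\sigma_0/2$.

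**Example 3** (Gamma noise). For centred additive Gamma noise of fixed shape $\alpha\in(0,2)$, integration near the endpoint gives $H^2(s)\asymp(s/\sigma)^\alpha$ for $s\le\sigma$. The error bound is of order $(\sigma/\nu_r)(\log n/(np))^{1/\alpha}$.

**Example 4** (Regular distributions). Suppose that the Fisher information of $F_\theta$ is $O(1/\sigma^2)$ on the range of the means. Then Theorem 2 applies with $t\asymp\sigma\epsilon$, so part (a) is already optimal. This covers the other seven examples of [1]:

- Normal and Logistic weights;
- Poisson and Exponential weights, when the entries of $P$ are at least $1/\mu$;
- Bernoulli and Binomial weights, under the same restriction and with success probabilities at most $\frac12$;
- signed networks with $\rho\le\frac12$.

## 5. Missing edge

In [1], the mask comes from any model for unweighted bipartite networks, such as a stochastic co-blockmodel or its degree-corrected version. After conditioning on latent variables, Theorem 1 applies to every such model with independent edges that satisfies Assumption 1. The communities of the mask need not be related to those of the weights.

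If $np\ge n^{1/D}$, the upper bound in Assumption 1 is void, and every array with $p_{ij}\in[p,1]$ is allowed. For example, any fixed graph may be added to an Erdős–Rényi mask.

If $R/\sigma$ is bounded, the theorem also applies when $np$ is a large constant multiple of $\log n$, with probabilities that vary by any fixed power of $\log n$. This order of sparsity cannot be lowered. For $np\le(\log n)/8$, the hypothesis of Theorem 2 holds for every $t$.

**Remark 1.** DiSP has no such guarantee. Let all nodes be pure and let $P=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. Keep all edges, except that one row node of community 1 keeps each edge to column community 1 with probability $\frac12$. Its expected row is then one third of the sum of the two pure rows. Even when applied to $\mathbb E[\mathcal A\circ A]$, DiSP assigns this node the membership $(\frac12,\frac12)$.

**Remark 2.** The mask can be read from $\mathcal A\circ A$ when the weights are almost surely nonzero, which is the case that motivates missing edges in [1]. Otherwise it must be supplied. For Bernoulli weights, $\mathcal A\circ A$ alone identifies only the products $p_{ij}\Omega(i,j)$.

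## 6. Conclusion and future work

The node-wise guarantee of Qing and Wang survives unknown and highly uneven deletion of edges. For irregular edge distributions it can be improved by polynomial factors, and the resulting rates are optimal.

Three questions remain open. First, we do not improve the dependence of (1) on a growing $K$. Second, our constants grow exponentially in $D$, so we do not obtain the optimal rate when $np=n^{o(1)}$ and the $p_{ij}$ have no upper bound. Third, it would be useful to choose $p$, $\sigma$ and the type from the data.

## Appendix A. Proof of theoretical results for ReSP

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\mu$, and never on $\delta$. Constants $C_D$ may also depend on $D$. We first fix $C_0$ from Lemma 2, as described in A.5. We then take $\delta$ small, and finally take $c$ so small that $\epsilon\le\delta^3$. For every rate $q\ge\epsilon$, this gives

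$$\frac{\log n}{nqp}\le\epsilon,\qquad nqp\ge\sqrt{np},\qquad np\ge\delta^{-6}.\tag{5}$$

We use three published results. In the first two, all dimensions are at most $n$ and the failure probability is at most $n^{-10}$.

**(T1)** [23, Theorem 1.6]. Let $X_l$ be independent centred matrices with $\|X_l\|\le b$. If $\|\sum\mathbb EX_lX_l'\|$ and $\|\sum\mathbb EX_l'X_l\|$ are at most $v^2$, then $\|\sum X_l\|\le C(v\sqrt{\log n}+b\log n)$. In particular, a sum of independent variables in $[0,b]$ is at most twice its mean plus $Cb\log n$.

**(T2)** [24, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. Let $X$ have independent centred entries bounded by $b$, whose variances sum to at most $v^2$ in each row and column. Then $\|X\|\le C(v+b\sqrt{\log n})$.

**(T3)** [22, Theorem 3]. Let $\hat U=\Pi B+N$, where $\Pi$ is a membership matrix with a pure node in each community and $B$ is invertible. Put $\Gamma=1+80\kappa(B)^2$. If $\|N\|_{2\to\infty}<\sigma_K(B)/(4\sqrt K\,\Gamma)$, the rows $\hat B$ selected by SPA satisfy $\|\hat B-B\|_{2\to\infty}\le\Gamma\|N\|_{2\to\infty}$ after a permutation.

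We measure errors in the factorization norm
$$\|X\|_\star=\min\{\|U\|_{2\to\infty}\|V\|_{2\to\infty}:X=UV'\}.$$
It is invariant under transposition, dominates $\|X\|_{\max}$, and satisfies Schur's inequality $\|Z\circ X\|\le\|Z\|\,\|X\|_\star$.

Let $Q_r,Q_c$ be the orthogonal projections onto the column spaces of $\Pi_r,\Pi_c$. Condition 1 gives $\|Q_re_i\|^2\le\mu/n$ and $\|Q_ce_j\|^2\le\mu/n$.

To realize the batches, give the pairs independent uniform labels in $[0,1]$. If the labels up to $u$ are used, a batch of rate $q$ takes those in $(u,u+q(1-u)]$. Only labels up to $\delta$ are ever used. By Chernoff's bound, with probability at least $1-n^{-9}$, every row and column contains at most $2\delta n$ used pairs at all times.

Each batch is analysed conditionally on a past in which this bound and all earlier conclusions hold. Given the past, the mask and weights of the unused pairs keep their original laws. We use $O(n)$ events of failure probability $n^{-10}$ per batch, so the total failure probability is at most $n^{-6}$. We do not repeat these qualifications below.

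### A.1. Halving the error

**Lemma 1.** *Let $q\ge\epsilon$. Suppose that $\hat\Omega$, the functions defining $Y$, and a matrix $\Theta=Q_r\Theta Q_c$ are determined by the past. Suppose also that, with expectations taken over a fresh copy of $A$,*
$$\|\Theta-\hat\Omega\|_\star\le C_0r,\qquad \|\hat\Omega+\mathbb EY-\Theta\|_{\max}\le C_0\delta r,\qquad \mathbb EY(i,j)^2\le C_0\,q\,(\delta r/\epsilon)^2.$$
*Then the output of Halve satisfies $\|G-\Theta\|_\star\le r/2$.*

**Proof.** *Step 1: good weights exist.* For the proof only, thin a batch by keeping each observed pair with probability $p/p_{ij}$. Every unused pair then survives independently with probability $qp$. Let $W^0$ equal $1/(qp)$ on the survivors and zero elsewhere, so that $\mathbb EW^0=S$.

By (T1) and (5), the row and column sums of $W^0$ are at most $2n$. By (T2), $\|W^0-S\|\le Cn/\sqrt{nqp}\le n(np)^{-1/5}$. Hence $W^0\in\mathcal W$.

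For each $i$, (T1) also gives $\|Q_c\operatorname{diag}(W^0(i,:)-S(i,:))Q_c\|\le C\sqrt\epsilon$. If $x=Q_cx$, then $x_j^2\le\mu\|x\|^2/n$, so the used pairs of row $i$ account for at most $2\delta\mu\|x\|^2$. Therefore
$$\sum_jW^0(i,j)x_j^2\ge\tfrac12\|x\|^2\qquad\text{whenever }x=Q_cx.\tag{6}$$

*Step 2: the noise.* Truncation at a level $\tau$ changes the mean of $Y(i,j)$ by at most $\mathbb EY(i,j)^2/\tau$. Thus
$$\hat\Omega+\bar Y=\Theta+B+\Xi,$$
where $\|B\|_{\max}\le2C_0\delta r$ and $\Xi$ has independent centred entries on the batch. These entries are independent of the chosen $W\in\mathcal W$.

The entries of $W\circ\Xi$ are bounded by $2n\delta r/\log n$. Their variances sum to at most $C(n\delta r)^2/\log n$ in each row and column. By (T1),
$$\|W\circ\Xi\|\le Cn\delta r,\qquad \Big\|\sum_jW(i,j)\Xi(i,j)v_j\Big\|\le Cn\delta r\max_j\|v_j\|\tag{7}$$
for any given vectors $v_j$ determined by the past.

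*Step 3: the spectral step.* Put $\Delta=\Theta-\hat\Omega$. Then
$$\hat\Omega+W\circ\bar Y-\Theta=(W-S)\circ\Delta-(\mathbf 1\mathbf 1'-S)\circ\Delta+W\circ B+W\circ\Xi.$$
Each term has spectral norm at most $Cn\delta r$. For the first, use Schur's inequality and (5). For the next two, use their absolute row and column sums. For the last, use (7). Since $\Theta$ has rank at most $K$, the first matrix $G$ satisfies $\|G-\Theta\|_F\le Cn\delta r$.

*Step 4: one round.* Consider a round on rows. Moving the entries of $G$ towards $\hat\Omega$ increases no entrywise error. After this move, put
$$E=G-\Theta,\qquad d_j=\frac{\|Ee_j\|^2}{nr^2}\le4C_0^2,\qquad \bar d=\frac1n\sum_jd_j.$$
Write $\langle x,y\rangle_i=\sum_jW(i,j)x_jy_j$, with seminorm $\|\cdot\|_i$. For any $z$, we have $G'z=x+y$, where $x=\Theta'z$ satisfies $x=Q_cx$ and $y=E'z$ satisfies $y_j^2\le nr^2d_j\|z\|^2$.

For the weights $W^0$, inequality (6) gives
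$$\|x+y\|^2\le4\|x\|_i^2+2\|y\|^2\le8\|x+y\|_i^2+8\|y\|_i^2+2\|y\|^2.$$
Also $(W^0d)_i/n\le2\bar d+C\epsilon$ by (T1). So the optimal $t$ in (2) is at most $Cn^2r^2(\bar d+\delta)$.

Now let $W$ be the chosen weights, and fix $i$. The vector $z^*=Q_re_i$ is feasible for the regression, and $\Theta'z^*=\Theta'e_i$. Take $z=z_i-z^*$, so that $\|z\|^2\le4\mu/n$, and write $x^{(i)}=\Theta'z$. By (2),
$$\|x^{(i)}\|^2\le2\|G'z\|^2+2\|E'z\|^2\le16\|G'z\|_i^2+Cnr^2(\bar d+\delta).\tag{8}$$

The response in the regression is $G'z^*+(B'e_i-E'z^*)+\Xi'e_i$. Comparing the objective at $z_i$ and at $z^*$ gives
$$\|G'z\|_i^2\le4\|B'e_i-E'z^*\|_i^2+4|\langle G'z,\Xi'e_i\rangle_i|.$$
The first term is at most $Cr^2(n\delta^2+(Wd)_i)$. For the second, write $G'z=Q_cx^{(i)}+E'z$ and apply (7) with $v_j=Q_ce_j$ and with $v_j=Ee_j$. This bounds it by $C\sqrt n\,\delta r\|x^{(i)}\|+Cn\delta r^2$. Substituting into (8) and solving the quadratic inequality yields
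$$\frac{\|x^{(i)}\|^2}{nr^2}\le C\Big(\bar d+\delta+\frac{(Wd)_i}n\Big).\tag{9}$$

The error of the new $i$-th row is $x^{(i)}+E'z_i$, and $\|E'z_i\|^2\le\mu nr^2\bar d$. So the right side of (9), with a larger $C$, also bounds the entry $d_i^+$ of the error vector that enters the next round.

*Step 5: the exceptional errors shrink.* Suppose that $d\le\alpha\mathbf 1+u$ entrywise, with $\alpha\ge0$ and $u\ge0$. Put $\bar u=\sum_ju_j/n\le\|u\|/\sqrt n$. Then $\bar d\le\alpha+\bar u$ and
$$Wd/n\le(2\alpha+\bar u)\mathbf 1+|(W-S)u|/n.$$
Hence $d^+\le\alpha^+\mathbf 1+u^+$, where $u^+\ge0$ and
$$\alpha^+=C(\alpha+\bar u+\delta),\qquad \|u^+\|\le C(np)^{-1/5}\|u\|\le(np)^{-1/6}\|u\|.$$
Initially take $\alpha=0$ and $u=d$. By Step 3, $\|u\|^2/n\le C\bar d\le C\delta^2$. After $6D$ rounds, we therefore have $\alpha\le C_D\delta$ and $\bar u\le C\delta(np)^{-D}$.

In round $6D+1$, a pair is in the batch and observed with probability at most $qp(np)^D$. Using $d_j\le\alpha+\min(u_j,4C_0^2)$, the bound $W\le1/(qp)$ and (T1), we obtain for every $i$
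$$\frac{(Wd)_i}n\le2\alpha+\frac1{nqp}\sum_{j:\,(i,j)\text{ observed in the batch}}\min(u_j,4C_0^2)\le2\alpha+2(np)^D\bar u+C\epsilon\le C_D\delta.$$
Thus $\max_jd_j\le C_D\delta$ at the start of the last round.

*Step 6: the last round.* Up to transposition, its output minus $\Theta$ is $XQ_c+ZE$, where the rows of $X$ and $Z$ are the vectors $x^{(i)}$ and $z_i$. By (9),
$$\|XQ_c+ZE\|_\star\le\sqrt{\mu/n}\,\Big(\max_i\|x^{(i)}\|+\max_j\|Ee_j\|\Big)\le C_D\sqrt\delta\,r\le r/2.\qquad\blacksquare$$

### A.2. Learning the score

**Lemma 2.** *Let the law of $\xi$ be a mixture of at most $\log n$ unimodal laws. Let $f$ be its convolution with $k$, and put $J=\int f'^2/f$. Compute (3) from $X_l=\xi_l+t_l$, $l\le N\le n^2$, where the $\xi_l$ are independent copies of $\xi$ and the $t_l$ are fixed with $|t_l|\le32\mu\delta$. With probability at least $1-n^{-10}$,*
$$J\le C\big(\hat J+(\eta/\delta)\sqrt{\log n}\big).\tag{10}$$
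*On the same event, suppose that $\hat J>0$, and put $\Lambda=1+\sqrt{J/\hat J}$ and $M(t)=\mathbb E\psi(\xi+t)$. Then, for $|t|\le32\mu\delta$,*
$$|M(0)|\le C\Lambda\delta,\qquad |M(t)-M(0)-t|\le C\Lambda\delta^2,\qquad \mathbb E\psi(\xi+t)^2\le C/\hat J.\tag{11}$$

**Proof.** *Step 1: the kernel.* We have $k\asymp w$, where $w(x)=(1+|x|)^{-4}$, and the Fourier transform of $k$ has compact support. So $k=k*\varphi$ for a Schwartz function $\varphi$, and $|k'|,|k''|\le Ck$.

Write $\|v\|_f^2=\int v^2/f$. Since $f(x)\le C(1+|y|)^4f(x+y)$, we have $\|v(\cdot-y)\|_f\le C(1+|y|)^2\|v\|_f$. From $f''=f'*\varphi'$ we get $\|f''\|_f\le C\sqrt J$, and therefore
$$\|f'(\cdot-t)-f'\|_f\le C|t|\sqrt J\qquad(|t|\le1).\tag{12}$$
The function $\bar f=\mathbb E\hat f$ is the average of the $f(\cdot-t_l)$. Thus $\bar f\asymp f$ and $\|\bar f'-f'\|_f\le C\delta\sqrt J$.

*Step 2: few modes.* We claim that
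$$\int|f'|/\sqrt f\le C\sqrt{\log n}.\tag{13}$$
By Khinchin's representation of unimodal laws, the law of $\xi$ splits into at most $2\log n$ pieces. After a translation and possibly a reflection, each piece is a mixture $\int\mathrm{Uniform}[0,u]\,d\pi(u)$ over $u\ge0$.

Let $f_1$ be the convolution of one piece with $k$, and put $\alpha=\int\min(1,1/u)\,d\pi(u)$. This is at most the mass of the piece. Treating $u\le1$ and $u>1$ separately shows that $f_1'\le C\alpha w$ and $f_1\ge\alpha w/C$. Since $\sqrt{f_1}$ vanishes at both infinities,
$$\int|f_1'|/\sqrt{f_1}=2\int(f_1')_+/\sqrt{f_1}\le C\sqrt\alpha\int\sqrt w\le C\sqrt\alpha.$$
Summing over the pieces and using Cauchy–Schwarz proves (13).

*Step 3: sampling error.* Let $\hat F$ be the empirical law of the $X_l$, and put $\bar F=\mathbb E\hat F$. Cut the line into $O(N)$ cells, each a point or an interval of $\bar F$-mass at most $1/N$. Apply Bernstein's inequality to the $O(N^2)$ unions of consecutive cells. With probability at least $1-n^{-10}$, this gives
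$$|\hat F(I)-\bar F(I)|\le C\big(\eta\sqrt{\bar F(I)}+\eta^2\big)\quad\text{for all intervals }I.$$
On $[j,j+1)$, both $k$ and $k'$ have supremum and variation at most $Cw(j)$. Integrate by parts on these intervals, sum over $j\in\mathbb Z$, and use Cauchy–Schwarz. At every point, we obtain
$$|\hat f-\bar f|+|\hat f'-\bar f'|\le C\big(\eta\sqrt{\bar f}+\eta^2\big).\tag{14}$$

On $\mathcal T$, we have $(\eta/\delta)\sqrt{\hat f}\le|\hat f'|\le C\hat f$, so $\eta\le C\delta\sqrt{\hat f}$. Then (14) gives $\bar f\le C\hat f$, and hence
$$|\hat f-\bar f|+|\hat f'-\bar f'|\le C\delta|\hat f'|\quad\text{and}\quad \hat f\asymp f\qquad\text{on }\mathcal T.\tag{15}$$
Off $\mathcal T$, we have $|\bar f'|\le C(\eta/\delta)\sqrt f$. This follows from (14) where $\bar f\ge\eta^2$, and from $|\bar f'|\le C\bar f$ elsewhere.

*Step 4: conclusion.* Split the following integral over $\mathcal T$ and its complement, and use (13) and (15):
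$$J\le\int\frac{|f'||\bar f'|}f+C\delta J\le C\sqrt{J\hat J}+C\frac\eta\delta\sqrt{\log n}+C\delta J.$$
This proves (10).

By (15), $\int g^2f\le C\hat J$, and both $|\int g(\bar f-\hat f)|$ and $|\int g(\bar f'-\hat f')|$ are at most $C\delta\hat J$. Now
$$\hat JM(t)=\int g\,(f(\cdot-t)-\hat f),\qquad \hat JM'(t)=-\int g\,f'(\cdot-t),\qquad \hat J=-\int g\hat f'.$$
With (12) and Cauchy–Schwarz, these identities give $|M'(t)-1|\le C\Lambda\delta$. The average of the $M(t_l)$ is $\hat J^{-1}\int g(\bar f-\hat f)=O(\delta)$. The first two claims of (11) follow. Finally, Jensen's inequality gives
$$\hat J^2\,\mathbb E\psi(\xi+t)^2\le2\int g^2f(\cdot-t)+2\int g^2\hat f\le C\hat J.\qquad\blacksquare$$

### A.3. The Hellinger modulus

Let $Z$ have density $k$ and be independent of $\zeta$. Let $J(s)$ be the Fisher information for location of $\zeta/s+Z$.

**Lemma 3.** *Under Condition 2, there is $u=u(L,\beta)\ge1$ such that $J(s)\ge H(s)^2/u^2$ for $s\le s_*/u$. Under the hypotheses of Theorem 1(b), $\omega(\epsilon)\le6\sigma\epsilon$.*

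**Proof.** The triangle inequality gives $H(ys)\le\lceil y\rceil H(s)$ for $y>0$. Since $h^2$ is convex and $\mathbb EZ^2<\infty$, it follows that $h(\zeta,\zeta+sZ)\le C_1H(s)$ for an absolute constant $C_1$.

Shifting $\zeta+sZ$ by $t$ moves its law by at most $|t|\sqrt{J(s)}/(2s)$ in Hellinger distance. Hence
$$H(us)\le2C_1H(s)+u\sqrt{J(s)}/2.$$
Choose $u\ge1$ with $2C_1Lu^{-\beta}\le\frac12$. Then (4) gives $H(s)\le H(us)\le u\sqrt{J(s)}$.

For the second claim, take two laws with variances at most $\sigma^2$, Hellinger distance $h\le\frac12$, and means at distance $d$. Let $x_0$ be the midpoint of the means. Cauchy–Schwarz applied to $\int(x-x_0)(dF-dG)$ gives $d^2\le h^2(4\sigma^2+d^2)$, so $d\le3\sigma h$.

If $H(s)\le\epsilon$, this gives $s\le3\sigma\epsilon$ in the location case. In the scale case, comparing $F_\rho$ with $F_{\rho e^{-s/\rho}}$ gives $\rho(1-e^{-s/\rho})\le3\sigma\epsilon\le\rho/2$, so $s\le6\sigma\epsilon$. $\blacksquare$

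### A.4. From the matrix to the memberships

**Lemma 4.** *If $\|\hat\Omega-a\Omega-b\mathbf 1\mathbf 1'\|_{\max}\le r$ with $a\ge\frac12$, then Step 4 of ReSP gives $\operatorname{err}(\hat\Pi_r)\le Cr/\nu_r$ and $\operatorname{err}(\hat\Pi_c)\le Cr/\nu_c$.*

**Proof.** We treat the rows. The error is at most 2, so we may assume that $r/\nu_r$ is smaller than a suitable constant.

Put $T=I-\mathbf 1\mathbf 1'/n_r$. Then $T\hat\Omega=aT\Omega+E$ with $\|E\|_{\max}\le2r$. The rows of $T\Pi_r$ sum to zero, and interlacing gives $\sigma_{K-1}(T\Pi_r)\ge\sigma_K(\Pi_r)$. Thus $\sigma_{K-1}(T\Omega)\ge n\nu_r/\mu$. By Weyl's inequality, $\sigma_{K-1}(T\hat\Omega)\ge n\nu_r/(4\mu)$.

Let $U_0\Sigma V_0'$ be the top-$(K-1)$ singular value decomposition of $T\hat\Omega$. Then
$$U_0=aT\Omega V_0\Sigma^{-1}+EV_0\Sigma^{-1}.$$
The columns of the first term, like $\mathbf 1$, lie in the column space of $\Pi_r$. Hence $\hat U=\Pi_rB+N$ for some $B$, with $\|N\|_{2\to\infty}\le Cr/(\nu_r\sqrt n)$. Since $\hat U$ has orthonormal columns and $\|N\|\le\frac12$, all singular values of $B$ are of order $n^{-1/2}$.

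By (T3), after a permutation, $\|\hat B-B\|_{2\to\infty}\le Cr/(\nu_r\sqrt n)$. It follows that $\|\hat B^{-1}\|\le C\sqrt n$. The identity
$$\hat U\hat B^{-1}-\Pi_r=\big(N+\Pi_r(B-\hat B)\big)\hat B^{-1}$$
now bounds the $\ell_1$ error of each row by $Cr/\nu_r$. Taking positive parts does not increase this error, and normalizing at most doubles it. $\blacksquare$

### A.5. Proof of Theorem 1

*Part (a).* Initially $\|\Omega-\hat\Omega\|_\star=\|\Omega\|_\star\le\sqrt KR=r$. In Step 1 of ReSP, we have $\hat\Omega+\mathbb EY=\Omega$ and
$$\mathbb EY(i,j)^2\le\sigma^2+r^2\le q(\delta r/\epsilon)^2.$$
Lemma 1 therefore preserves the inequality $\|\hat\Omega-\Omega\|_\star\le r$.

Step 1 has at most $C(\log(2+R/\sigma)+\log(1/\epsilon))$ iterations. The sum of its rates is at most
$$(6D+3)\Big(C\epsilon\log(2+R/\sigma)+C\epsilon\log(1/\epsilon)+\tfrac43\delta^2\Big)\le\delta/2.$$
So Step 1 finishes, and $\|\hat\Omega_1-\Omega\|_\star\le r_1$. Whatever Step 2 returns, Step 3 ensures that the hypothesis of Lemma 4 holds with $r=5r_1$. This proves (a).

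*Part (b): every completed stage halves the error.* We show by induction that, at the start of each stage, $\|\hat\Omega-\Theta\|_\star\le r$. Here $\Theta=\Omega+b\mathbf 1\mathbf 1'$ in the location case, and $\Theta=a\Omega$ with $a\in[\frac12,2]$ in the scale case. Put $\Delta=\Theta-\hat\Omega$.

For small $c$, all stages have $s\le\sigma\epsilon/\delta^3\le s_*/(4u)$. In the scale case this implies
$$r\le\delta\rho,\qquad \hat\Omega(i,j)\ge\rho/(4\mu),\qquad \hat\rho\in[\rho/4,4\rho].$$

Up to an additive constant common to all pairs, the residuals are $\zeta_{ij}/\tilde s+t_{ij}$. In the location case, $\tilde s=s$ and $t_{ij}=\Delta(i,j)/s$. In the scale case, $\tilde s=s\rho/\hat\rho$ and $t_{ij}=(\hat\rho/s)\log(1+\Delta(i,j)/\hat\Omega(i,j))$. In both cases $|t_{ij}|\le32\mu\delta$. So Lemma 2 applies, conditionally on the observed positions, with $J=J(\tilde s)$.

A batch of rate $q$ has $N\ge qpn^2/C$ observed pairs. Hence $(\eta/\delta)\sqrt{\log n}\le C\epsilon^2/(\delta\sqrt q)$, and (10) gives
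$$J(\tilde s)\le C\Big(\hat J+\frac{\epsilon^2}{\delta^4q}\Big).\tag{16}$$
When the test $q\hat J\ge\epsilon^2/\delta^4$ succeeds, we therefore have $\Lambda\le C$. By (11),
$$\mathbb EY(i,j)^2\le Cs^2/\hat J\le Cq(\delta r/\epsilon)^2.$$

In the location case, put $\Theta^+=\Theta+sM(0)\mathbf 1\mathbf 1'$. In the scale case, put $\Theta^+=(1+\chi)\Theta$, where $\chi=sM(0)/\hat\rho=O(r/\rho)$. In the scale case, (11) gives entrywise
$$\mathbb EY=\chi\hat\Omega+\hat\Omega\log(1+\Delta/\hat\Omega)+O(\delta r)=\chi\Theta+\Delta+O(\delta r+r^2/\rho).$$
In the location case it gives $\mathbb EY=sM(0)+\Delta+O(\delta r)$. So in both cases
$$\|\hat\Omega+\mathbb EY-\Theta^+\|_{\max}\le C\delta r,\qquad \|\Theta^+-\hat\Omega\|_\star\le Cr.$$

These constants, and the one in the second-moment bound, depend only on $\mu$ and do not involve $C_0$. We take $C_0\ge1$ larger than all of them. Lemma 1 with target $\Theta^+$ then completes the induction step. The factor $a$ stays in $[\frac12,2]$, because $r$ halves at each stage and so the values of $|\chi|$ sum to $O(\delta)$.

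*Part (b): enough stages are completed.* From here on, constants may also depend on $D$, $\delta$, $L$ and $\beta$. By (16), a failed test implies $q\le C\epsilon^2/J(\tilde s)$. By Lemma 3 and $H(\tilde s)\ge H(s)/4$, the rates requested in one stage sum to at most $C(\epsilon+\epsilon^2/H(s)^2)$.

Let $s_1,s_2,\dots$ be the successive values of $s$, and suppose that $H(s_T)\ge C_2\epsilon$ with $C_2\ge1$. Since $H\le\sqrt2$, inequality (4) gives $T\le C\log(1/\epsilon)$. It also gives $H(s_l)^{-2}\le L^24^{-\beta(T-l)}H(s_T)^{-2}$ for $l\le T$. So the first $T$ stages request a total rate of at most
$$C\epsilon\log(1/\epsilon)+C/C_2^2\le\delta/2,$$
when $C_2$ is large and $c$ is small. Stage $T$ is therefore completed.

Hence the first uncompleted stage has $H(s)<C_2\epsilon$. By (4), $H(s/(LC_2)^{1/\beta})\le\epsilon$, and so $r\le s\le C\omega(\epsilon)$ at that stage. Step 3 keeps the current estimate, since
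$$\|\hat\Omega-a\hat\Omega_1-b\mathbf 1\mathbf 1'\|_{\max}\le r+2r_1\le3r_1.$$
Lemma 4 finishes the proof. $\blacksquare$

### A.6. Proof of Theorem 2 and Corollary 1

On each side, take $\lfloor n_r/(2K)\rfloor\ge n/(8K)$ pure nodes in every community. This ensures Condition 1. Fix the other columns arbitrarily.

Let $z$ attain the minimum defining $\nu_r$, and put $\alpha=\min\{1/K,t/\nu_r\}$. There are at least $n/4$ remaining rows. Give each of them, independently and with equal probability, the membership $\mathbf 1/K$ or $\mathbf 1/K+\alpha z$. These are probability vectors at $\ell_1$ distance at least $\alpha$.

Switching between the two changes each mean in the row by at most $\alpha\nu_r\le t$. For one possibly missing edge, the squared Hellinger distance is therefore at most $p\epsilon^2/4=\log n/(4n)$. The two laws of the row have Hellinger affinity at least $(1-\log n/(8n))^n\ge n^{-1/4}$. By Le Cam's inequality, every test between them has average error at least $n^{-1/2}/4$.

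The posterior factorizes over the rows. So the probability of identifying all the choices correctly is at most
$$(1-n^{-1/2}/4)^{n/4}\le e^{-\sqrt n/16}.$$
An estimate with error less than $\alpha/2$ identifies all of them: the pure rows determine the permutation, and the nearer candidate determines each choice. Averaging over the prior proves the lower bound.

Under Condition 2, the value $t=\omega(\epsilon/2)/(2\mu)$ is admissible. In the scale case this uses $\rho|\log(\theta/\theta')|\le\mu|\theta-\theta'|$. By Lemma 3, $\omega(\epsilon)\le s_*$, so (4) gives $\omega(\epsilon/2)\ge(2L)^{-1/\beta}\omega(\epsilon)$. This proves the last claim of Theorem 2.

In Corollary 1, $\nu_r=\nu_c=|\theta_{\rm in}-\theta_{\rm out}|$. Sufficiency follows from Theorem 1(b). Necessity follows from Theorem 2, applied along any subsequence on which $\nu_r/\omega(\epsilon)$ stays bounded. $\blacksquare$
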